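# Sharp error bounds for the smoothing projected gradient method on subanalytic semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wu and Ye solve a semi-infinite program by replacing its value function with the integral entropy function of parameter $\rho$. They estimate the objective error of their algorithm under second order sufficient conditions. We remove these conditions when the data are continuously differentiable and subanalytic and the compact index set is the closure of its interior. Along any convergent sequence of stationary points of the smoothing problems, with multipliers $\mu$, the objective error is $O(\mu\ln\rho/\rho)$. No convexity, local optimality or constraint qualification is needed. For bounded multipliers, a computable entropy term gives the error up to $o(1/\rho)$. For bounded runs of the algorithm with bounded penalty parameters we prove two-sided estimates, whose leading constants are best possible over convex index sets. For a variant with a looser inner stopping rule, such runs converge R-linearly in the outer iteration. An example shows that the rate fails for $C^\infty$ data.

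**Key Words.** Semi-infinite programming, integral entropy function, smoothing projected gradient algorithm, error bound, subanalytic function.

**2020 Mathematics Subject Classification.** 65K05, 90C34, 32B20.

## 1 Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuously differentiable, let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $Y\subset\mathbb R^m$ be nonempty and compact. The semi-infinite program with these data is

$$\text{(SIP)}\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in Y.$$

Its constraint can be written as $V(x)\le0$, where $V(x):=\max_{y\in Y}g(x,y)$. Following Lin, Xu and Ye [12], Xu, Wu and Ye [19] replace $V$ by the integral entropy function

$$\gamma_\rho(x):=\rho^{-1}\ln\int_Y e^{\rho g(x,y)}\,dy,$$

which leads to the smoothing problem

$$(\mathrm{VP})_\rho\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad\gamma_\rho(x)\le0 .$$

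Their algorithm takes projected gradient steps on a penalty function of this problem. It increases the smoothing parameter $\rho_k$ geometrically and the penalty parameter $\lambda_k$ when needed.

The main results of [19] on the algorithm are of two kinds. Theorem 3.2 there says that accumulation points are stationary if $\{\lambda_k\}$ is bounded, and gives no rate. Theorems 3.3 and 3.4 are quantitative. They assume that the algorithm stops at an exact stationary point $x^{k+1}$ of the penalty function, that a Hessian is positive definite there on the tangent cone, and that a local solution $x^*$ lies nearby. The estimate of Theorem 3.4 is

$$-\lambda_k\big(2\rho_k^{-1/2}+\max\{0,\rho_k^{-1}\ln|Y|\}\big)\le f(x^*)-f(x^{k+1})\le c\rho_{k+1}^{-1}.\tag{1.1}$$

Integral smoothing methods for convex problems are analysed in [3]. Uniform approximation bounds of order $\ln\rho/\rho$ are well known; see [19, Proposition 3.2] and, for distributionally robust problems, [4, 11]. Such bounds control minimum values, but not the values at other stationary points. For stationary points, the closest quantitative result we know is that of Le [11, Theorem 2.3]. In the distributionally robust setting and under weak convexity, it places the graph of the smoothed gradient within $O(\sqrt{\ln\rho/\rho})$ of the graph of the subdifferential. Xu, Li and Pong [18] obtain convergence rates from the Kurdyka–Łojasiewicz property and approximate subgradients. Knowing only that $\nabla\gamma_\rho$ is an $O(\ln\rho/\rho)$-subgradient cannot give an exponent above $1/2$ valid for all polynomial problems (Example 4.3). The analyses in [16, 17] use smoothing families that are definable in an o-minimal structure. We make no such assumption on $\gamma_\rho$.

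In this paper we assume that the data are subanalytic and that $Y$ is the closure of its interior (Assumption (A) below). Let $x_k\to x^*$ be stationary points of $(\mathrm{VP})_{\rho_k}$, $\rho_k\to\infty$, with multipliers $\mu_k$. With no further hypothesis, Theorem 3.2 gives

$$|f(x_k)-f(x^*)|\le C\mu_k\frac{\ln\rho_k}{\rho_k}\tag{1.2}$$

for large $k$. If the multipliers are bounded, Theorem 3.3 identifies the error:

$$f(x^*)=f(x_k)+\mu_k\frac{H_{\rho_k}(x_k)}{\rho_k}\Big(1+\frac1{\ln\rho_k}\Big)+o(\rho_k^{-1}).\tag{1.3}$$

Here $H_\rho(x):=\int_Y\pi\ln\pi\,dy$, where $\pi:=e^{\rho(g(x,\cdot)-\gamma_\rho(x))}$ is the density already used to compute $\nabla\gamma_\rho(x)$. The formula is the same however degenerate the upper and lower level problems are.

Now take a bounded infinite run of the algorithm of [19] in which $\lambda_k$ is eventually equal to $\lambda$. Theorem 3.4 shows that $f(x^k)$ converges to a stationary value $f^*$ and that, for convex $Y$,

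$$-(c_*+o(1))\lambda\rho_k^{-1/2}\le f^*-f(x^{k+1})\le\frac{m\lambda}2\frac{\ln\rho_k}{\rho_k}+O(\rho_k^{-1}),\qquad c_*:=\frac12\Big(\frac{\sqrt5-1}2\Big)^{5/2}\approx0.15.\tag{1.4}$$

For nonconvex $Y$, the number $m$ is replaced by a constant depending on $Y$. Unlike (1.1), this needs no exact termination, second order condition or local solution. Example 4.1 attains both constants. In particular, the upper bound $c\rho_{k+1}^{-1}$ of [19, Lemma 3.2], on which (1.1) relies, must be corrected by a logarithm. We prove convergence of the points $x^k$ themselves only for a variant with a looser inner stopping rule.

Section 2 collects the background and proves an abstract error bound. Section 3 treats the entropy function, the smoothing problems and the algorithm, in that order. Section 4 contains the examples.

We write $\mathcal N_X$ for the normal cone of $X$, $P_X$ for the projection onto $X$, $|\cdot|$ for the Lebesgue measure of a set, and $t_+:=\max\{t,0\}$. Throughout, $\rho\ge3$ and

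$$\varepsilon_\rho:=\rho^{-1}\ln\rho .$$

Positive constants $c,C$ may change from line to line and do not depend on $\rho$ or on the point considered.

## 2 Optimality conditions and subanalytic data

A feasible point $x$ of (SIP) is *stationary* if $0\in\nabla f(x)+\mu\,\partial V(x)+\mathcal N_X(x)$ and $\mu V(x)=0$ for some $\mu\ge0$, where $\partial V$ is the Clarke generalized gradient. Stationary points of $(\mathrm{VP})_\rho$ are defined in the same way with $\gamma_\rho$ in place of $V$. As in [19], the condition ENNAMCQ holds at $x\in X$ if $V(x)<0$ or $0\notin\partial V(x)+\mathcal N_X(x)$.

*Subanalytic* will mean globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. *Definable* will mean definable in the larger structure $\mathbb R_{\rm an,exp}$. Both structures are o-minimal [8, 9].

**Assumption (A).** The set $Y$ is subanalytic and is the closure of its interior. The intersections of $X$ with closed balls, and the restrictions of $f$ and $g$ to closed balls, are subanalytic.

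The subanalyticity requirements hold if $f$ and $g$ are real analytic and $X$ and $Y$ are given by finitely many inequalities between everywhere analytic functions. Without the condition on the interior, $\gamma_\rho$ need not converge to $V$.

We use the following standard facts [9].

- Each structure is closed under first order definitions and has definable choice: from a definable family of nonempty sets one can select points definably.
- The common domain of finitely many functions of the structure splits into finitely many $C^1$ submanifolds of the structure on which the functions are $C^1$.
- Near an end of an interval, a definable function of one variable is $C^1$, monotone and of constant sign.
- A subanalytic function $u(t)$ is either zero for small $t>0$, or satisfies $u(t)\sim u_0t^q$ and $t\dot u/u\to q$ as $t\downarrow0$, with $u_0\ne0$ and $q\in\mathbb Q$. In particular $t\dot u\to0$ if $u$ is bounded.

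We also need two deeper results.

**Proposition 2.1 (Preparation)** ([13, 14]; see [6, Theorem 2.4]) *Let finitely many subanalytic functions be given on a subanalytic set $A\subseteq\mathbb R^d\times\mathbb R$. Then $A$ is a finite disjoint union of subanalytic graphs $\{(p,t):p\in A',\ t=t_-(p)\}$ and bands $\{(p,t):p\in A',\ t_-(p)<t<t_+(p)\}$, possibly with infinite ends, with the following property. For each band there is a subanalytic function $t_0$ on $A'$, whose graph misses the band, such that each given function has on the band the form*

$$c_0(p)u^{q_0}\,U\big(c_1(p)u^{q_1},\dots,c_l(p)u^{q_l}\big),\qquad u=|t-t_0(p)|.\tag{2.1}$$

*The $c_i$ are subanalytic and the $q_i$ are rational. The argument of $U$ is bounded, and $U$ is analytic and nowhere zero near the closure of the range of that argument.*

**Proposition 2.2 (Integration)** ([7]; see [6, Theorem 1.3]) *If $F(p,y)$ is subanalytic and integrable in $y$ for every $p$, then $p\mapsto\int F(p,y)\,dy$ is definable.*

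The next lemma records how slowly a bounded definable function varies.

**Lemma 2.1** *Let $u,v$ be definable functions of $\rho$, with $u$ bounded. As $\rho\to\infty$:*

(i) $u'=o(1/(\rho\ln\rho))$;

(ii) *if $v$ is bounded, then $\int_\rho^\infty|u'v|=o(|v(\rho)|)$;*

(iii) *if $u\ge0$ and $uv^2=O(\ln^2\rho)$, then $u'v=o(1/\rho)$.*

**Proof.** The function $u'\rho\ln\rho$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $u$ unbounded, which proves (i). Since $u$ is eventually monotone, $\int_\rho^\infty|u'|\to0$. The function $|v|$ is eventually nonincreasing or has a positive limit, and (ii) follows. In (iii), either $u$ is eventually zero, or $u'v=2(\sqrt u)'\sqrt u\,v$ and we apply (i) to $\sqrt u$. ■

The following lemma is proved by arguing along curves, as is customary for Łojasiewicz inequalities and nonsmooth Sard theorems [5, 10]. Its point is that $E$ appears to the first power.

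**Lemma 2.2** *Let $F,w,E,R,\phi_1,\dots,\phi_N$ be subanalytic on a set $\Omega$. Suppose that $F$ is real valued and bounded, $w$ is vector valued and bounded, $E,R\ge0$ and $\phi_i>0$. Suppose also that along every subanalytic curve $(0,\bar t)\to\Omega$ we have, for small $t$,*

$$|\dot F|\le E\sum_i\frac{|\dot\phi_i|}{\phi_i}+R\|\dot w\|.\tag{2.2}$$

*Then there are a nonempty finite set $\mathcal C\subset\mathbb R$ and $C,\theta>0$ with $\operatorname{dist}(F,\mathcal C)\le C(E+R^{1+\theta})$ on $\Omega$.*

**Proof.** Let $\mathcal C$ consist of $0$ and all $v$ with $\inf_\Omega(|F-v|+E+R)=0$. This set is subanalytic. If it were infinite, there would be a number $v$ and a subanalytic curve with $|F-v-t|+E+R\le t^2$. Along this curve $\dot F\to1$, while the right side of (2.2) tends to $0$. Hence $\mathcal C$ is finite.

Put $d:=\operatorname{dist}(F,\mathcal C)$. Since $F$ is bounded, $E+R$ is bounded away from zero on each set $\{d\ge t\}$, $t>0$. It therefore suffices to prove the inequality where $d$ is small. For $L\ge1$ and $t>0$ define the subanalytic function

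$$\psi(L,t):=\inf\big(\{1\}\cup\{R(p):p\in\Omega,\ d(p)=t,\ E(p)\le t/L\}\big).$$

If $\psi(L,t)/t\to\infty$ as $t\downarrow0$ for some $L$, then $\psi(L,t)\ge t^{1/(1+\theta)}$ for some $\theta>0$ and all small $t$. Thus $d\le LE+R^{1+\theta}$ where $d$ is small, as required.

Otherwise $\psi(L,t)=O(t)$ for each fixed $L$. On $\{\psi<1\}$ choose a subanalytic map $p(L,t)\in\Omega$ with $d=t$, $E\le t/L$ and $R\le\psi+t$. Let $q_i(L)$ be the leading exponent of $\phi_i(p(L,t))$ as $t\downarrow0$. For fixed $L$ we have $|\dot F|=1$ for small $t$, and $R\|\dot w\|\to0$. So (2.2) gives

$$L\le\sum_i|q_i(L)|\qquad\text{for all }L\ge1.$$

Apply Proposition 2.1 to the functions $\phi_i(p(L,t))$. For fixed $L$ and small $t$, the point $(L,t)$ stays in one band. Hence $q_i(L)$ is either $0$ or the exponent $q_0$ of this function on that band. The $q_i(L)$ thus take finitely many values, a contradiction. ■

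Since $F$ is bounded, $\theta$ may be replaced by any number in $[0,\theta]$ after changing $C$. We shall also use that, for any nonempty finite set $\mathcal C$ and any $v^*\in\mathbb R$,

$$|v-v^*|\le\operatorname{dist}(v,\mathcal C)\quad\text{for all }v\text{ near }v^*.\tag{2.3}$$

## 3 Error bounds for the smoothing projected gradient algorithm

In this section (A) holds. We fix a closed ball $B\subset\mathbb R^n$, on which constants may depend, and put $K:=X\cap B$. Let

$$h(x,y):=V(x)-g(x,y)\ge0,\qquad Z_\rho(x):=\int_Ye^{-\rho h(x,y)}dy .$$

Then $\gamma_\rho=V+\rho^{-1}\ln Z_\rho$ and $\pi=e^{-\rho h}/Z_\rho$. Writing $\mathbb E$ for the mean with respect to $\pi$, we have

$$\nabla\gamma_\rho=\mathbb E\,\nabla_xg,\qquad H_\rho=\rho(\mathbb Eg-\gamma_\rho).$$

We begin with bounds of a familiar type.

**Lemma 3.1** *There is $\kappa>0$, depending only on $Y$ and equal to $m$ if $Y$ is convex, such that on $B$*

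$$|\gamma_\rho-V|\le C\varepsilon_\rho,\qquad\|\nabla\gamma_\rho\|\le C,\qquad-C\le H_\rho\le\kappa\ln\rho+C,\tag{3.1}$$

$$\mathbb E[(\rho h)^2]\le C\ln^2\rho.\tag{3.2}$$

**Proof.** Let $\iota(t)$ be the supremum of the radii $r$ such that, for every $y\in Y$, the set $\{y'\in Y:\|y'-y\|\le t\}$ contains a ball of radius $r$. This function is subanalytic. It is positive, because finitely many balls of radius $t/2$ centred at interior points cover $Y$. Hence $\iota(t)\ge ct^q$ on $(0,1]$ for some $q>0$. If $Y$ is convex, shrinking $Y$ towards $y$ shows that we may take $q=1$. Put $\kappa:=qm$.

Since $g$ is Lipschitz on $B\times Y$, we get $|\{y\in Y:h(x,y)\le1/\rho\}|\ge c\rho^{-\kappa}$. Thus $c\rho^{-\kappa}\le Z_\rho\le|Y|$ and $\pi\le C\rho^\kappa$. Jensen's inequality gives $H_\rho\ge-\ln|Y|$, and (3.1) follows. Finally $\mathbb Ee^{\rho h}=|Y|/Z_\rho\le C\rho^\kappa$. The event $\rho h>\kappa\ln\rho+s$ therefore has probability at most $Ce^{-s}$, which yields (3.2). ■

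To compare the integrals at two points we use the following notion.

**Definition 3.1** *A gauge is a function $D(x,x')=\sum_{i=1}^N|\ln\phi_i(x)-\ln\phi_i(x')|$, where the $\phi_i$ are positive subanalytic functions on $\mathbb R^n$, not necessarily continuous.*

Sums and positive integer multiples of gauges are gauges. The use of preparation to control variation in a subanalytic family goes back to Parusiński [14].

**Lemma 3.2** *Let $A\subset\mathbb R^n\times\mathbb R^m$ be bounded and subanalytic, with fibres $A_x$. Let $\mathcal H$ be a finite set of nonnegative subanalytic functions on $A$. There is a gauge with the following property. Whenever $D=D(x,x')\le1$, there is a Borel map $T$, defined almost everywhere on $A_x$ and with values in $A_{x'}$, such that*

$$e^{-D}F(x,y)\le F(x',Ty)\le e^DF(x,y)\quad(F\in\mathcal H),\qquad\int_{A_{x'}}\psi\ge e^{-D}\int_{A_x}\psi\circ T$$

*for every Borel function $\psi\ge0$.*

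**Proof.** We use induction on $m$. For $m=0$ a fibre is empty or is one point of measure one. Take for the $\phi_i$ the functions $F\in\mathcal H$, set equal to $1$ where they are zero or undefined, together with $e^{2\chi}$ for the indicator functions $\chi$ of $A$ and of the sets $\{F>0\}$. If $D\le1$, these indicators agree at $x$ and $x'$, and the claim follows.

For $m\ge1$ write $y=(\bar y,t)$ and $p=(x,\bar y)$, and apply Proposition 2.1. Graphs have fibres of measure zero. It is enough to treat one band, since we can then add the gauges and combine the maps. For $p$ in the base $A'$, the map $t\mapsto u=|t-t_0(p)|$ is an isometry from $(t_-(p),t_+(p))$ onto an interval $(u_0(p),u_0(p)+u_1(p))$, with $u_0\ge0$ and $u_1>0$.

Apply the induction hypothesis on $A'$ to $u_0$, $u_1$ and the positive and negative parts of all coefficients $c_i$ in (2.1). Let $\bar D$ be the resulting gauge, suppose $\bar D=\bar D(x,x')\le1$, and let $\bar T$ be the resulting map. Put $p'=(x',\bar T\bar y)$. For $0<s<1$, let $T$ send the point over $p$ with $u=u_0(p)+su_1(p)$ to the point over $p'$ with $u'=u_0(p')+su_1(p')$.

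Both $u'/u$ and $u_1(p')/u_1(p)$ lie in $[e^{-\bar D},e^{\bar D}]$. By Fubini's theorem, the integral inequality holds with the factor $e^{-2\bar D}$. Each monomial $c_iu^{q_i}$ is multiplied by a factor in $[e^{-C\bar D},e^{C\bar D}]$. The argument of $U$ is bounded, so it moves by at most $C\bar D$. The function $\ln|U|$ is Lipschitz on the compact closure of the range of that argument. Hence each $F\in\mathcal H$ is also multiplied by a factor in $[e^{-C\bar D},e^{C\bar D}]$. A large integer multiple of $\bar D$ is the required gauge. ■

The gradient consistency property [12], [19, Lemma 3.1] says that limits of $\nabla\gamma_{\rho_k}(x_k)$, with $x_k\to x$ and $\rho_k\to\infty$, lie in $\partial V(x)$. Our first theorem is a quantitative counterpart.

**Theorem 3.1** *There is a gauge $D$, independent of $\rho$, such that*

$$|(\gamma_\rho-V)(x)-(\gamma_\rho-V)(x')|\le\varepsilon_\rho D(x,x')\qquad(x,x'\in B).\tag{3.3}$$

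*Partition $B$ into finitely many subanalytic $C^1$ submanifolds $M$ on which $V$ and the functions $\phi_i$ of this gauge are $C^1$. For $x\in M$, the pair $(\xi,\varepsilon)=(\nabla\gamma_\rho(x),\varepsilon_\rho)$ satisfies*

$$|\xi^Tv-d(V|_M)(x)v|\le\varepsilon\sum_i\frac{|d(\phi_i|_M)(x)v|}{\phi_i(x)}\quad\text{for all }v\text{ tangent to }M\text{ at }x.\tag{3.4}$$

**Proof.** Apply Lemma 3.2 to $A=B\times Y$ and $\mathcal H=\{h\}$. If $D=D(x,x')\le1$, then by Jensen's inequality, with the mean taken at $x$,

$$Z_\rho(x')\ge e^{-D}\int_Y\exp(-\rho e^Dh(x,y))\,dy\ge Z_\rho(x)\exp\big(-D-(e^D-1)\mathbb E[\rho h]\big).$$

By (3.2), $\ln Z_\rho(x)-\ln Z_\rho(x')\le CD\ln\rho$. The same holds with $x$ and $x'$ exchanged. If $D>1$, these inequalities follow from (3.1). Replacing $D$ by an integer multiple gives (3.3). Letting $x'\to x$ along a $C^1$ curve in $M$ gives (3.4). ■

Condition (3.4) is subanalytic in $(x,\xi,\varepsilon)$, although the family $\gamma_\rho$ in general is not. This lets us apply Lemma 2.2. A projected gradient step evaluates the gradient at one point and produces a normal vector at another, so we allow two points.

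**Proposition 3.1** *For each $\nu\ge0$ there are a finite set $\mathcal C_\nu$ and $C,\theta>0$ such that, for all $\rho\ge3$, $\mu\ge0$, $x,z\in K$ and $\zeta\in\mathcal N_X(z)$,*

$$\operatorname{dist}(f(x)+\nu V(x),\mathcal C_\nu)\le C(E+R^{1+\theta}),$$

*where*

$$E:=\mu\varepsilon_\rho+|\mu-\nu||V(x)|+|\zeta^T(x-z)|,\qquad R:=\|\nabla f(x)+\mu\nabla\gamma_\rho(x)+\zeta\|+\|\zeta\|\|x-z\|.$$

**Proof.** Let $\Omega$ be the subanalytic set of all $(x,z,\zeta,\mu,\xi,\varepsilon)$ with $x,z,\zeta,\mu$ as in the statement, $\varepsilon\ge0$, and (3.4). Define $E$ and $R$ on $\Omega$ with $(\xi,\varepsilon)$ in place of $(\nabla\gamma_\rho(x),\varepsilon_\rho)$. By Theorem 3.1 it suffices to prove the bound on $\Omega$. Put

$$F:=f(x)+\nu V(x),\quad\omega:=\nabla f(x)+\mu\xi+\zeta,\quad\hat\zeta:=\zeta/\|\zeta\|,\quad\chi:=\hat\zeta^T(x-z),$$

with $\hat\zeta:=0$ if $\zeta=0$.

Consider a subanalytic curve in $\Omega$. For small $t$ the point $x(t)$ stays in one manifold $M$, so $|\xi^T\dot x-\dot V|\le\varepsilon\sum_i|\dot\phi_i|/\phi_i$. The function $s\mapsto\zeta(t)^Tz(s)$ is maximal at $s=t$, so

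$$\zeta^T\dot z=0.\tag{3.5}$$

Consequently

$$\dot F=\omega^T\dot x-\mu(\xi^T\dot x-\dot V)-(\mu-\nu)\dot V-\|\zeta\|\dot\chi+\|\zeta\|(x-z)^T\frac{d\hat\zeta}{dt}.$$

Add $|V|$ and $|\chi|$ to the list of the $\phi_i$, giving them the value $1$ where they vanish. For small $t$, each of $V$ and $\chi$ is identically zero or never zero along the curve. Hence (2.2) holds with $w=(x,\hat\zeta)$, and Lemma 2.2 applies. ■

We can now compare the smoothing problems with the original problem.

**Theorem 3.2** *Under* (A) *there are a finite set $\mathcal C$ and $C,\theta>0$ such that, for all $x\in K$, $\mu\ge0$ and $\rho\ge3$,*

$$\operatorname{dist}(f(x),\mathcal C)\le C\Big(\mu\varepsilon_\rho+\mu|\gamma_\rho(x)|+\operatorname{dist}\big(0,\nabla f(x)+\mu\nabla\gamma_\rho(x)+\mathcal N_X(x)\big)^{1+\theta}\Big).\tag{3.6}$$

*Each $x^*\in K$ has a neighbourhood in $K$, independent of $\mu$ and $\rho$, on which the left side may be replaced by $|f(x)-f(x^*)|$. In particular* (1.2) *holds.*

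**Proof.** Take $\nu=0$ and $z=x$ in Proposition 3.1, minimize over $\zeta$, and use (3.1). The second assertion follows from (2.3). At a stationary point of $(\mathrm{VP})_\rho$ the last two terms of (3.6) vanish. ■

To find the leading term of the error, define the *corrected entropy function*

$$\hat\gamma_\rho(x):=\gamma_\rho(x)+\frac{H_\rho(x)}\rho\Big(1+\frac1{\ln\rho}\Big).\tag{3.7}$$

For fixed $x$, this correction is suggested by the classical asymptotics $Z_\rho\sim c\rho^{-q}(\ln\rho)^j$ of Laplace integrals [1]. We need a statement in which $x$ moves with $\rho$. We obtain it by replacing an integral over levels of $g$ by a sum with a fixed number of terms.

**Lemma 3.3** *There is a definable set $\Gamma$ of tuples $(\rho,x,\gamma,\xi,H)$, with $\rho\ge3$ and $x\in B$, that has the following properties.*

(i) *It contains $(\rho,x,\gamma_\rho(x),\nabla\gamma_\rho(x),H_\rho(x))$ for all $\rho\ge3$ and $x\in B$. Its elements satisfy* (3.1) *with $\gamma,\xi,H$ in place of $\gamma_\rho,\nabla\gamma_\rho,H_\rho$.*

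(ii) *Put $\hat\gamma:=\gamma+\rho^{-1}H(1+1/\ln\rho)$. Along every definable curve in $\Gamma$ parametrized by $\rho\to\infty$,*

$$\xi^Tx'=\hat\gamma'+o(\rho^{-2}).\tag{3.8}$$

**Proof.** The function

$$W(x,t):=\tfrac12\int_Y(g(x,y)-t)_+^2\,dy$$

is $C^1$, and it is positive for $t<V(x)$. By Proposition 2.2, $W$ and its partial derivatives are definable on $B\times\mathbb R$. For $t<V(x)$ put $\ell:=\ln W$ and $\beta:=-\rho^{-1}\partial_t\ell>0$.

*Step 1: moments.* Fix $x$ and $\rho$, and write $\gamma=\gamma_\rho(x)$, $H=H_\rho(x)$. Let $y$ have density $\pi$. Let $S_3$ and $S_2$ be independent of $y$, with densities $s^2e^{-s}/2$ and $se^{-s}$ on $(0,\infty)$. The random level $t:=g(x,y)-S_3/\rho$ has density $\rho^3e^{\rho(t-\gamma)}W(x,t)$. Multiplying this density by $\beta$ gives $\rho^2e^{\rho(t-\gamma)}\int_Y(g-t)_+dy$, which is the density of $g(x,y)-S_2/\rho$. By Fubini's theorem and (3.2),

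$$\mathbb E\nabla_x\ell=\rho\nabla\gamma_\rho(x),\quad\mathbb E\beta=1,\quad\mathbb E[\beta t]=\gamma+\frac{H-2}\rho,\quad\mathbb E[\beta\rho^2(V-t)^2]\le C\ln^2\rho .$$

The first mean exists because $\|\nabla_x\ell\|\le C\rho\beta$.

Let $q$ be the density of $\tau:=\rho(V-t)=\rho h+S_3$. It is a mixture of translates of the density of $S_3$, so $q\le1$. The formula for the density of $t$ gives

$$\ell=\ln q(\tau)-2\ln\rho-\rho(t-\gamma).$$

Where $q\ge e^{-\tau}$ we have $\ln^2q\le\tau^2$. Elsewhere $q\ln^2q\le C\sqrt q\le Ce^{-\tau/2}$. Also $|\rho(t-\gamma)|\le\tau+C\ln\rho$. Hence $\mathbb E\ell^2\le C\ln^2\rho$.

The exponential law maximizes entropy on $(0,\infty)$ for a given mean, so $0\le-\mathbb E\ln q(\tau)\le1+\ln\mathbb E\tau$. Since $\mathbb E[\rho(t-\gamma)]=H-3$, we obtain

$$|\mathbb E\ell+2\ln\rho+H|\le C+\ln\ln\rho.$$

*Step 2: the set $\Gamma$.* The mean of an integrable random vector in $\mathbb R^{n+5}$ is a convex combination of $n+6$ of its values [15]. Apply this to $(\nabla_x\ell,\beta,\beta t,\beta(V-t)^2,\ell,\ell^2)$. We get levels $t_j<V(x)$ and weights $w_j\ge0$, $1\le j\le n+6$, with $\sum w_j=1$. With $\ell_j:=\ell(x,t_j)$, $v_j:=w_j\beta(x,t_j)$ and $\xi=\nabla\gamma_\rho(x)$, they satisfy

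$$\begin{gathered}\sum w_j\nabla_x\ell(x,t_j)=\rho\xi,\qquad\sum v_j=1,\qquad\sum v_jt_j=\gamma+\frac{H-2}\rho,\\ \Big|\sum w_j\ell_j+2\ln\rho+H\Big|\le C+\ln\ln\rho,\qquad\sum w_j\ell_j^2+\sum v_j\rho^2(V-t_j)^2\le C\ln^2\rho.\end{gathered}\tag{3.9}$$

Fix the constants in (3.1) and (3.9). Let $\Gamma$ be the set of all tuples that satisfy (3.1) and admit such levels and weights. This set is definable and satisfies (i).

*Step 3: differentiation.* Along a definable curve in $\Gamma$ choose $t_j$ and $w_j$ definably. Put $T:=\sum v_jt_j$ and $\Lambda:=\sum w_j\ell_j$. The chain rule and $\sum v_j'=0$ give

$$\xi^Tx'=\frac1\rho\sum w_j\ell_j'+\sum v_jt_j'=\frac{\Lambda'}\rho+T'-\frac1\rho\sum w_j'\ell_j+\sum v_j'(V-t_j).$$

The last two terms are $o(\rho^{-2})$, by Lemma 2.1(iii) and the last inequality of (3.9).

The functions $\eta:=H/\ln\rho$ and $\Lambda/\ln\rho=-2-\eta+o(1)$ are bounded and definable. By Lemma 2.1(i), $\Lambda'=-(2+\eta)/\rho+o(1/\rho)$ and $\eta'=o(1/\rho)$. Since $\hat\gamma=T+(2+\eta)/\rho$, both $\xi^Tx'$ and $\hat\gamma'$ equal $T'-(2+\eta)\rho^{-2}+o(\rho^{-2})$. ■

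**Theorem 3.3** *Assume* (A). *Let $x_k,z_k\in K$, $\zeta_k\in\mathcal N_X(z_k)$, $0\le\mu_k\le\bar\mu$ and $\rho_k\to\infty$. Put*

$$\gamma_k:=\gamma_{\rho_k}(x_k),\qquad r_k:=\|\nabla f(x_k)+\mu_k\nabla\gamma_{\rho_k}(x_k)+\zeta_k\|+\|x_k-z_k\|.$$

*If $r_k\to0$, $\mu_k\gamma_k\to0$ and $f(x_k)\to f^*$, then*

$$f^*=f(x_k)+\mu_k\hat\gamma_{\rho_k}(x_k)+\zeta_k^T(x_k-z_k)+o\big(\rho_k^{-1}+r_k+\sqrt{\mu_k}\,|\gamma_k|\big).\tag{3.10}$$

*In particular* (1.3) *holds. If in addition $r_k+(\gamma_k)_++\mu_k\gamma_k^2=O(\rho_k^{-1})$, then*

$$f^*-f(x_k)\le\kappa\mu_k\varepsilon_{\rho_k}+O(\rho_k^{-1}).\tag{3.11}$$

**Proof.** Let $\Omega$ be the definable set of tuples $(\rho,x,\gamma,\xi,H,\mu,z,\zeta)$ with $(\rho,x,\gamma,\xi,H)\in\Gamma$, $x,z\in K$, $\zeta\in\mathcal N_X(z)$ and $0\le\mu\le\bar\mu$. On $\Omega$ put

$$\omega:=\nabla f(x)+\mu\xi+\zeta,\qquad r:=\|\omega\|+\|x-z\|,$$

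$$Q:=f(x)+\mu\hat\gamma+\zeta^T(x-z),\qquad J:=\rho^{-1}+r+|\mu\gamma|+|f(x)-f^*|.$$

Call a definable curve in $\Omega$, parametrized by $\rho\to\infty$, *admissible* if $J\to0$ along it. Along such a curve $\zeta$ is bounded and $Q\to f^*$. Lemma 2.1(i) gives $\mu'(\hat\gamma-\gamma)=o(\rho^{-2})$, and $\zeta^Tz'=0$ as in (3.5). So by (3.8),

$$Q'=\omega^Tx'+(x-z)^T\zeta'+\mu'\gamma+o(\rho^{-2}).$$

Integrating and using Lemma 2.1(ii), we find

$$f^*-Q=\int_\rho^\infty\mu'\gamma+o(\rho^{-1}+r).\tag{3.12}$$

Either $\mu$ is eventually zero, or $\mu'\gamma=2(\sqrt\mu)'\sqrt\mu\,\gamma$. By Lemma 2.1(ii) again, the integral is $o(\sqrt\mu\,|\gamma|)$. Thus (3.10) holds along admissible curves.

Suppose that it fails for the sequence. Then, for some $c>0$, the infimum of $J$ is zero on the definable set where $|f^*-Q|\ge c(\rho^{-1}+r+\sqrt\mu\,|\gamma|)$. Choose a definable curve in this set with $J\le t$. Its coordinate $\rho$ tends to infinity as $t\downarrow0$, and is continuous and strictly monotone for small $t$. Reparametrizing by $\rho$ gives an admissible curve, a contradiction. For stationary points we can take $z_k=x_k$ and $r_k=0$, and $\sqrt{\mu_k}\gamma_k=0$. This gives (1.3).

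For (3.11), add to the definition of $\Omega$ a constraint $r+\gamma_++\mu\gamma^2\le C/\rho$ that the sequence satisfies. Along an admissible curve, integration by parts in (3.12) gives

$$f^*-f(x)=\mu(\hat\gamma-\gamma)-\int_\rho^\infty\mu\gamma'+O(\rho^{-1}).$$

The first term is at most $\kappa\mu\varepsilon_\rho+O(\rho^{-1})$ by (3.1). The function $\gamma$ is eventually monotone and has a nonpositive limit. If the limit is zero, then $-\int_\rho^\infty\mu\gamma'\le\bar\mu\gamma_+=O(\rho^{-1})$. If it is negative, then $\mu=O(\rho^{-1})$, and so is the integral.

Hence $\rho(f^*-f(x)-\kappa\mu\varepsilon_\rho)$ is bounded above at infinity on every admissible curve. If it were unbounded above along the sequence, we could choose a definable curve on which it is at least $1/t$ and $J\le t$. Reparametrizing as before gives a contradiction. ■

We turn to the algorithm. We state it with two exponents $a,b>0$, which govern the inner tolerance and the smoothing of the penalty. Put $\delta_k:=\rho_k^{-b}$ and

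$$G_k(x):=f(x)+\frac{\lambda_k}2\Big(\sqrt{\gamma_{\rho_k}(x)^2+\delta_k^2}+\gamma_{\rho_k}(x)\Big).$$

**Algorithm 3.1** *Fix $\sigma_1\in(0,1)$, $\sigma,\sigma'>1$, $\hat\eta,\rho_0,\lambda_0>0$ and $x^0\in X$, and let $\rho_k:=\sigma^k\rho_0$. For $k=0,1,\dots$ do the following.*

1. *Starting from $z_0:=x^k$, compute $z_{s+1}:=P_X[z_s-\alpha_s\nabla G_k(z_s)]$, with $\alpha_s\in(0,1]$ such that*
$$G_k(z_{s+1})-G_k(z_s)\le\sigma_1\nabla G_k(z_s)^T(z_{s+1}-z_s).\tag{3.13}$$
*At the first $s$ with $\|z_{s+1}-z_s\|/\alpha_s<\hat\eta\rho_k^{-a}$, set $\bar x^k:=z_s$ and $x^{k+1}:=z_{s+1}$.*

2. *Evaluate $\gamma_{\rho_k}$ at $x^{k+1}$ if $a\ge b$, and at $\bar x^k$ if $a<b$. If the value is nonpositive, call $k$ successful and set $\lambda_{k+1}:=\lambda_k$. Otherwise set $\lambda_{k+1}:=\sigma'\lambda_k$.*

The method of [12, 19] is the case $(a,b)=(1,\frac12)$ with backtracking step sizes. We omit its final termination test, since we study runs that produce an infinite sequence $\{x^k\}$.

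We have $\nabla G_k=\nabla f+\varphi_k(\gamma_{\rho_k})\nabla\gamma_{\rho_k}$, where

$$\varphi_k(t):=\frac{\lambda_k}2\Big(1+\frac t{\sqrt{t^2+\delta_k^2}}\Big)=\lambda_k-\varphi_k(-t).$$

For $t\le0$ and $s:=|t|/\sqrt{t^2+\delta_k^2}$,

$$\varphi_k(t)|t|=\frac{\lambda_k\delta_k}2\,s\sqrt{\frac{1-s}{1+s}}\le c_*\lambda_k\delta_k,\qquad\varphi_k(t)t^2=\frac{\lambda_k\delta_k^2}2\,\frac{s^2}{1+s}\le\frac{\lambda_k\delta_k^2}4.\tag{3.14}$$

The first expression is maximal at $s_*:=(\sqrt5-1)/2$, the positive root of $s^2+s=1$.

**Theorem 3.4** *Assume* (A), *and let Algorithm 3.1 generate a bounded infinite sequence $\{x^k\}$. Put $\mu_k:=\varphi_k(\gamma_{\rho_k}(\bar x^k))$ and $\eta_k:=\rho_k^{-a}+\rho_k^{-b}+\varepsilon_{\rho_k}$.*

(1) *There is a finite set $\mathcal C$ with $\operatorname{dist}(f(x^{k+1}),\mathcal C)\le C\lambda_k\eta_k$ for all large successful $k$.*

*Suppose from now on that $\{\lambda_k\}$ is bounded, with final value $\lambda$. This is the case if* ENNAMCQ *holds at every accumulation point.*

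(2) *All accumulation points are stationary for* (SIP) *and have the same objective value $f^*$, and $f(x^{k+1})-f^*=O(\eta_k)$.*

(3) *If $(a,b)=(1,\frac12)$, then*

$$-(c_*+o(1))\lambda\rho_k^{-1/2}\le f^*-f(x^{k+1})\le\frac{\kappa\lambda}2\,\varepsilon_{\rho_k}+O(\rho_k^{-1}).$$

(4) *If $a,b\ge1$, then*

$$f^*=f(\bar x^k)+\mu_k\hat\gamma_{\rho_k}(\bar x^k)+\nabla G_k(\bar x^k)^T(x^{k+1}-\bar x^k)+o(\rho_k^{-1}).$$

(5) *If $a<\min\{b,1\}$ and the set of all inner iterates is bounded, then the path of the inner iterates has finite length. Moreover $\|x^k-x^*\|=O(\sigma^{-ck})$ for some stationary point $x^*$ and some $c>0$.*

**Proof.** Choose $B$ containing all $x^k$ and $\bar x^k$, and in (5) all inner iterates. For an inner step from $x$ to $z$ with step size $\alpha$, put

$$\zeta:=(x-z)/\alpha-\nabla G_k(x)\in\mathcal N_X(z).\tag{3.15}$$

Since $\|x-z\|/\alpha\le\|\nabla G_k(x)\|\le C\lambda_k$, we have $\|\zeta\|\le C\lambda_k$. For the last step of loop $k$ use the notation of Theorem 3.3, with $\bar x^k$ and $x^{k+1}$ as the two points. Then $r_k\le2\hat\eta\rho_k^{-a}$. If $k$ is successful, then $\gamma_{\rho_k}\le C\rho_k^{-a}$ at both points, by (3.1). For such $k$, (3.14) gives

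$$\mu_k|\gamma_k|\le C\lambda_k(\rho_k^{-a}+\rho_k^{-b}),\qquad\mu_k\gamma_k^2\le C\lambda_k(\rho_k^{-2a}+\rho_k^{-2b}).\tag{3.16}$$

(1) Apply Proposition 3.1 to the last step, with $\nu=0$ and $\theta$ replaced by $0$. By (3.1) and (3.16), $E+R\le C\lambda_k\eta_k$.

(2) The claims on ENNAMCQ and stationarity follow the argument of [12]. If $k$ is unsuccessful, then $\gamma_k\ge-C\delta_k$, so $\mu_k\ge c\lambda_k$. If this happens infinitely often, then $\mu_k\to\infty$ along these $k$. Divide $\nabla f(\bar x^k)+\mu_k\nabla\gamma_{\rho_k}(\bar x^k)+\zeta_k\to0$ by $\mu_k$ and use gradient consistency. This yields an accumulation point with $V\ge0$ and $0\in\partial V+\mathcal N_X$, so ENNAMCQ fails there. When $\{\lambda_k\}$ is bounded, all large $k$ are successful. Passing to the limit in the same relation and in (3.16) shows that accumulation points are stationary.

Put $P:=f+\lambda V_+$. For large $k$,

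$$|G_k-P|\le C(\rho_k^{-b}+\varepsilon_{\rho_k})\quad\text{on }B.\tag{3.17}$$

These errors are summable, and $G_k(x^{k+1})\le G_k(x^k)$. So $P(x^k)$ converges to some $f^*$. Since $V(x^{k+1})_+\le C\eta_k$, also $f(x^k)\to f^*$. The rate follows from (1) and (2.3).

(3) By (3.16), both parts of Theorem 3.3 apply. From (3.10) and (3.14),

$$f^*-f(\bar x^k)=\mu_k\gamma_k+o(\rho_k^{-1/2})\ge-(c_*+o(1))\lambda\rho_k^{-1/2}.$$

Since $\gamma_k\le C\rho_k^{-1}$, we have $\mu_k\le\lambda/2+C\rho_k^{-1/2}$, and (3.11) gives the upper bound at $\bar x^k$. Finally $f(x^{k+1})-f(\bar x^k)=O(\rho_k^{-1})$.

(4) Here $r_k+\sqrt{\mu_k}|\gamma_k|=O(\rho_k^{-1})$. By (3.15), $\zeta_k^T(\bar x^k-x^{k+1})=\nabla G_k(\bar x^k)^T(x^{k+1}-\bar x^k)+O(\rho_k^{-2})$. Now use (3.10).

(5) Fix $a<a'<\min\{b,1\}$. By (3.17), for a large constant $L$ the functions $G_k+L\rho_k^{-a'}$ are eventually nonincreasing in $k$ on $B$. At an inner iterate $x$ of loop $k$ put

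$$\Delta:=G_k(x)+L\rho_k^{-a'}-f^*.$$

Along the whole sequence of inner iterates, $\Delta$ is eventually nonincreasing and tends to $0$. Hence $P$ tends to $f^*$ along this sequence.

Let $k$ be large, and consider a step from $x$ to $z$ that is not the last of loop $k$. Put $d:=x-z$ and $\Theta:=\nabla G_k(x)^Td$. By (3.15), $\Theta=\|d\|^2/\alpha+|\zeta^Td|$. Thus $q:=\max\{\sqrt\Theta,\|d\|/\alpha\}$ satisfies

$$q\|d\|\le\Theta,\qquad\hat\eta\rho_k^{-a}\le q\le C.$$

Apply Proposition 3.1 with $\mu=\varphi_k(\gamma_{\rho_k}(x))$, taking $\nu=0$ if $V(x)\le0$ and $\nu=\lambda$ otherwise. Then $f(x)+\nu V(x)=P(x)$. In both cases (3.14) gives

$$|\mu-\nu||V(x)|\le c_*\lambda\delta_k+\lambda|V(x)-\gamma_{\rho_k}(x)|\le C\rho_k^{-a'}.$$

So $E\le C\rho_k^{-a'}+q^2$ and $R\le Cq$. Take $\theta>0$ valid for both values of $\nu$, with $1+\theta\le\min\{2,a'/a\}$. By (2.3) and (3.17),

$$\Delta\le C(\rho_k^{-a'}+q^2+q^{1+\theta})\le Cq^{1+\theta}.$$

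We conclude by the usual Kurdyka–Łojasiewicz summation [2]. Let $\Delta^+$ be the value after the step, and let $\theta':=\theta/(1+\theta)$. By (3.13), $\Delta-\Delta^+\ge\sigma_1\Theta>0$. By concavity,

$$\|d\|\le\Theta/q\le C(\Delta-\Delta^+)\Delta^{\theta'-1}\le C\big(\Delta^{\theta'}-(\Delta^+)^{\theta'}\big).$$

At $x^{k+1}$ we have $\Delta\le C\rho_k^{-a}$ by (2). The last step of loop $j$ is shorter than $\hat\eta\rho_j^{-a}$. Summing, the path after $x^{k+1}$ has length $O(\rho_k^{-a\theta'})$. ■

## 4 Examples

The examples below show that the estimates are sharp and that the hypotheses matter. For $Y=[0,1]^m$ we use

$$c_\rho:=-\rho^{-1}\ln\int_Ye^{-\rho(y_1+\dots+y_m)}dy=m\varepsilon_\rho+O(e^{-\rho}).$$

**Example 4.1** (Both constants in (1.4) are attained.) Let $X=\mathbb R$, $Y=[0,1]^m$ and $g(x,y)=x-\sum_iy_i$. Then $V(x)=x$ and $\gamma_\rho(x)=x-c_\rho$. Run the method of [19] with $\lambda_0=2$ and $\rho_0$ large. For both objectives below the solution is $0$ and $f^*=0$. While $\lambda_k=2$, the function $G_k$ is bounded below and has a Lipschitz gradient, so the inner loop is finite. It ends with $|G_k'(\bar x^k)|<\hat\eta/\rho_k$. Write $\rho=\rho_k$, $\delta=\rho^{-1/2}$ and $t=\bar x^k-c_\rho$.

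(a) Let $f(x)=-x+x^2/2$. If $\lambda_k=2$, then

$$G_k'(\bar x^k)=c_\rho+t+t/\sqrt{t^2+\delta^2},$$

so $t=-(1+o(1))\delta c_\rho$. It follows that

$$G_k(\bar x^k)-G_k(c_\rho)\le c_\rho t+\frac{t^2}2+\frac{t^2}{2\delta}=-\big(\tfrac12+o(1)\big)\delta c_\rho^2<0.$$

Since $G_k$ increases on $[c_\rho,\infty)$ and $G_k(x^{k+1})\le G_k(\bar x^k)$, we get $x^{k+1}<c_\rho$. So every $k$ is successful, $\lambda_k\equiv2$, and

$$f^*-f(x^{k+1})=m\varepsilon_{\rho_k}+O(\rho_k^{-1}).$$

This is equality on the right of (1.4). It also contradicts the bound $c\rho_{k+1}^{-1}$ stated for infinite runs in [19, Lemma 3.2]. The proof given there applies the inner stopping test to a whole outer step, whereas the test controls only the last inner step.

(b) Let $f(x)=-(1-s_*)x=-s_*^2x$. If $\lambda_k=2$, then $G_k'(\bar x^k)=s_*+t/\sqrt{t^2+\delta^2}$, so $t=-(\sqrt{s_*}+o(1))\delta$. Since $x^{k+1}-\bar x^k=O(1/\rho)$, every $k$ is again successful. Therefore $f^*-f(x^{k+1})=-(s_*^{5/2}+o(1))\rho_k^{-1/2}$, which is equality on the left of (1.4).

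**Example 4.2** (Unbounded multipliers.) Let $X=\mathbb R$, $Y=[0,1]$, $f(x)=-x$ and $g(x,y)=x^2-y$. The only feasible point is $0$, and it has no multiplier. The stationary point of $(\mathrm{VP})_\rho$ is $x_\rho=\sqrt{c_\rho}$, with $\mu_\rho=1/(2x_\rho)$. Hence $|f(x_\rho)-f(0)|=2\mu_\rho c_\rho$, so (1.2) has the right order. On the other hand $f(x_\rho)+\mu_\rho\hat\gamma_\rho(x_\rho)\sim-x_\rho/2$. The bound on the multipliers therefore cannot be dropped from (1.3).

**Example 4.3** (Approximate subgradients do not suffice.) Let $X=[-\frac12,\frac12]\times\mathbb R$ and $Y=[-1,1]$. For an integer $j\ge2$ let

$$f(x)=x_2-x_1^2/2+x_1^{2j},\qquad g(x,y)=x_1y-y^2/2-x_2 .$$

The function $V$ is convex and equals $x_1^2/2-x_2$ on $X$. The origin is the only stationary point. For small $t>0$ take $x=(t,t^2/2)$ and $y=t-2jt^{2j-1}$. Then

$$V(x)=0,\qquad\nabla f(x)+\nabla_xg(x,y)=0,\qquad g(x,y)=-\varepsilon,\quad\text{where }\varepsilon:=2j^2t^{4j-2}.$$

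So $x$ satisfies the stationarity conditions with an $\varepsilon$-subgradient of $V$. Yet $f(x)=t^{2j}$ has order $\varepsilon^{j/(2j-1)}$, and this exponent tends to $1/2$ as $j\to\infty$. The linear bound (1.2) thus depends on the finer information in Theorem 3.1.

**Example 4.4** (Smoothness does not suffice.) Define a $C^\infty$ function by $\psi(t)=0$ for $t\le0$ and

$$\psi'(t)=e^{-1/t}\big(\sin^2(\pi/t)+\exp(-e^{2/t})\big)\qquad(t>0).$$

Let $X=[0,1]\times\mathbb R$, $Y=[0,1]$, $f(x)=x_2$ and $g(x,y)=\psi(x_1)-x_2-e^{x_1}y$. Then $V(x)=\psi(x_1)-x_2$, ENNAMCQ holds everywhere, and the origin is the only stationary point. With $u:=\rho e^{x_1}$,

$$\gamma_\rho(x)=V(x)+\frac1\rho\ln\frac{1-e^{-u}}u,\qquad\frac{\partial\gamma_\rho}{\partial x_1}=\psi'(x_1)-\frac1\rho\Big(1-\frac u{e^u-1}\Big).$$

For $x_1=1/k$ and $k$ large, this derivative vanishes at some $\rho_k\sim1/\psi'(1/k)$, and $\ln\rho_k\sim e^{2k}$. Choose $x_2$ so that $\gamma_{\rho_k}(x)=0$. The resulting points are stationary for $(\mathrm{VP})_{\rho_k}$ with multiplier $1$, and they converge to the origin. Their objective values are

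$$\psi(1/k)-O(\varepsilon_{\rho_k})\ge ck^{-2}e^{-k},$$

which is not even $O(1/\ln\rho_k)$. Hence (1.2) and (1.3) fail if subanalyticity is replaced by $C^\infty$ smoothness.
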